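# SPECTRAL LARGE DEVIATIONS OF GAUSSIAN MATRICES WITH A PATTERN OF VARIANCES: RANK ONE VERSUS FINITE RANK

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A_n$ be obtained by multiplying the entries of a GOE ($\beta=1$) or GUE ($\beta=2$) matrix by deterministic numbers $\sqrt{v_{ij}}$. Suppose that $v_{ij}=\sigma_i\sigma_j$ and that the empirical law of the $\sigma_i$ converges weakly. We prove that the spectral measure of $\mathbf A_n$ satisfies a full large deviation principle at speed $\beta n^2/2$, with the same rate function in the real and complex cases. We then show that this picture breaks down at finite rank. For a nonempty open set of positive block patterns, the real and complex ensembles have no common rate function. Moreover, for either $\beta$, no algorithm can approximate the exponential rates of linear spectral statistics for all block patterns.

## 1. Introduction

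We first fix notation. For an $n\times n$ matrix $A$, let $\tau(A)=n^{-1}\operatorname{Tr}A$. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\|A\|_2=n^{-1/2}\|A\|_F$. If $A$ is self-adjoint, $\mu(A)$ is its empirical spectral measure. The group $\mathbb K_n^\beta$ is $O(n)$ for $\beta=1$ and $U(n)$ for $\beta=2$. Random matrices are in boldface, and $\mathbf U$ is Haar distributed on $\mathbb K_n^\beta$. The matrix $\mathbf W_n$ is real symmetric or complex Hermitian, with density proportional to $\exp(-\frac{\beta n}{4}\operatorname{Tr}W^2)$.

We always impose the first assumption below, together with one of the other two.

> **Assumption 1 (Gaussian entries).** $\mathbf A_n=(\sqrt{v_{ij}}\,(\mathbf W_n)_{ij})_{i,j=1}^n$, where $v_{ij}=v_{ji}\ge0$.
>
> **Assumption 2 (Rank-one pattern).** $v_{ij}=\sigma_i\sigma_j$, where the $\sigma_i\geq0$ may depend on $n$. With $\Sigma_n=\operatorname{diag}(\sigma_i)$, the measures $\mu(\Sigma_n)$ converge weakly to a probability measure $\theta$.
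>
> **Assumption 3 (Block pattern).** $n=mN$ with $m$ fixed, and $v_{ij}$ is constant on $N\times N$ blocks. The $m\times m$ matrix of block values does not depend on $N$.

### 1.1. Background and related work

Preciado and Rahimian [21] computed the moments of the limiting spectral law for a rank-one pattern. That law is the free multiplicative convolution $\theta\boxtimes\mu_{sc}$ of $\theta$ with the semicircle law. We ask how unlikely every other spectrum is, and whether the rank-one hypothesis matters for the answer. Our entries are Gaussian, whereas theirs are bounded, and for $\beta=1$ our diagonal variances are doubled, as in the GOE.

For constant variances, Ben Arous and Guionnet [3] proved a large deviation principle (LDP) at speed $\kappa_n=\beta n^2/2$, with good rate function
$$I_0(\mu)=\tfrac12\int x^2d\mu-\iint\log|x-y|\,d\mu\,d\mu-\tfrac34 .$$
This function does not depend on $\beta$. The same holds after adding a deterministic matrix [13].

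For non-constant variances, Guionnet [10] obtained an upper bound at speed $n^2$. Full principles are known for the largest eigenvalue, at speed $n$ [8, 14]. The rank-one ensemble, tilted by a potential, is the model of dually weighted graphs [17], a truncated version of which is treated in [11].

For sums of randomly rotated matrices, Belinschi, Guionnet and Huang [2] gave an upper bound and a partial lower bound. Narayanan and Sheffield [20] proved a full principle for regular spectra using hives, a method confined to $\beta=2$. Klyachko [18] related sums to products of positive complex matrices; see also [1]. We need such a relation when one factor is indefinite and the matrices are real.

### 1.2. Main results

We metrize weak convergence by $d(\mu,\nu)=\sup\int f\,d(\mu-\nu)$, where $f$ has Lipschitz constant and total variation at most one. Then
$$d(\mu(A),\mu(B))\le\min\{\|A-B\|_2,\ \operatorname{rank}(A-B)/n\}. \tag{1}$$
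For a function $\Phi$ of measures, put
$$\mathcal F^\beta(\Phi,\mathbf A)=\kappa_n^{-1}\log\mathbb E\,e^{\kappa_n\Phi(\mu(\mathbf A))}.$$
We write $\Phi_f(\mu)=\int f\,d\mu$.

**Theorem 1.** (Rank one.) *Under Assumptions 1 and 2, there is a good rate function $I_\theta$, depending only on $\theta$, such that for both $\beta=1$ and $\beta=2$ the measures $\mu(\mathbf A_n)$ satisfy the LDP in the weak topology with speed $\beta n^2/2$ and rate $I_\theta$. If $\theta$ has compact support, the only zero of $I_\theta$ is $\theta\boxtimes\mu_{sc}$.*

The rate function is constructed in Section 2; we do not obtain it in closed form.

**Theorem 2.** (Real and complex rates differ at finite rank.) *There exist $m$, a function $f\in C_c^\infty(\mathbb R)$, and a nonempty open set of symmetric $m\times m$ patterns with positive entries such that, under Assumptions 1 and 3,*
$$\liminf_{N\to\infty}\mathcal F^2(\Phi_f,\mathbf A_n)>\limsup_{N\to\infty}\mathcal F^1(\Phi_f,\mathbf A_n).$$

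By Varadhan's lemma, for these patterns no function gives both a large deviation upper bound for $\beta=2$ and a lower bound for $\beta=1$. Thus an upper bound that is independent of $\beta$ cannot be sharp for all real patterns.

**Theorem 3.** (Uncomputability at finite rank.) *Fix $\beta\in\{1,2\}$ and impose Assumptions 1 and 3. No algorithm takes as input a block pattern with positive rational entries and a continuous, compactly supported, piecewise linear $f$ with rational data, and always returns a rational number within distance one of the interval*
$$\big[\liminf_N\mathcal F^\beta(\Phi_f,\mathbf A_n),\ \limsup_N\mathcal F^\beta(\Phi_f,\mathbf A_n)\big].$$

Here $m$ is part of the input. In [21], semidefinite programs are used to bound spectral quantities. Theorem 3 rules out any convergent hierarchy of computable two-sided bounds for these rates. Its proof uses $\mathrm{MIP}^*=\mathrm{RE}$ [15].

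## 2. Proof of the rank-one theorem

We first study a Gaussian integral over three orbits. We deduce a result for sums of rotated matrices, and then transform products into sums by an explicit flow.

### 2.1. Common limits

A quantity depending on $n$ and $\beta$ has a *common limit* if it converges to the same number for $\beta=1$ and $\beta=2$. To prove this, it suffices to approximate the quantity, within any given $\eta>0$ and for large $n$, by one that has a common limit. A sequence of real diagonal matrices is *admissible* if its norms are bounded and its spectral measures converge.

We use the following standard observation twice. Let $G_n$ be a function of $n$-point empirical measures, and suppose that $G_n(\mu_n)$ converges whenever $\mu_n$ does. Interlacing sequences shows that the limit $G$ depends only on $\lim\mu_n$. A diagonal argument shows that $G$ is continuous and that $G_n-G\to0$ uniformly on compact sets.

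**Lemma 1.** (Small Gaussian perturbations.) *Let $\mathbf A'$ satisfy Assumption 1 with all $v_{ij}\le\eta$, and let $\mathbf B$ be independent of it. If $\Phi$ is bounded and $\ell$-Lipschitz, then*
$$|\mathcal F^\beta(\Phi,\mathbf B+\mathbf A')-\mathcal F^\beta(\Phi,\mathbf B)|\le2\ell\sqrt\eta+\ell^2\eta .$$

*Proof.* By (1), the two values of $\Phi$ differ by at most $\ell\sqrt\eta\,\|\mathbf W_n\|_2$. The variable $\|\mathbf W_n\|_2$ has mean at most $2$ and sub-Gaussian variance $1/\kappa_n$. Use independence, and Jensen's inequality for the lower bound. □

### 2.2. An integral over three orbits

Fix admissible sequences $X_1,X_2,X_3$. Let $\mathcal O^\beta$ be the set of triples $A=(U_jX_jU_j^*)_{j\le3}$ with $U_j\in\mathbb K_n^\beta$, and let $dA$ be its invariant probability measure. Put
$$M=A_1+A_2+A_3,\qquad H=\tfrac n2\operatorname{Tr}M^2,\qquad F_n^\beta(s)=\kappa_n^{-1}\log\int_{\mathcal O^\beta}e^{-\beta sH/2}\,dA .$$

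**Proposition 1.** *For every $s\ge0$, $F_n^\beta(s)$ has a common limit.*

After rounding, with cut points that are not atoms of the limit laws, we may assume that the diagonal entries of the $X_j$ lie in a fixed finite set $\{c_a\}$ and have convergent frequencies. Write $A_j=\sum_ac_aP_{j,a}$ for the spectral decomposition.

A tangent vector has the form $([\xi_j,A_j])_j$, where $\xi_j$ is skew-adjoint and $P_{j,a}\xi_jP_{j,a}=0$. We give it the squared length
$$n\sum_{j}\sum_{a,b}|c_a-c_b|\,\|P_{j,a}\xi_jP_{j,b}\|_F^2. \tag{2}$$
Consider the Langevin diffusion with generator
$$\mathcal L^\beta=\tfrac2\beta\Delta-s\langle\nabla H,\nabla\,\cdot\,\rangle .$$
It is reversible for the Gibbs measure proportional to $e^{-\beta sH/2}dA$. Langevin dynamics was used for convex matrix models in [12]. Here Kähler geometry will replace convexity.

For $0\le\rho<1$, the map $Q(U)=(U+\rho)(1+\rho U)^{-1}$ is a bijection of $\mathbb K_n^\beta$. Given $A\in\mathcal O^\beta$ and independent Haar matrices $\mathbf U_j$, let
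$$\mathbf A^\rho=\big(Q(\mathbf U_j)A_jQ(\mathbf U_j)^*\big)_{j\le3}.$$
Let $e_n^\beta(t,A)$ be the expectation of $H/n^2$ at time $t$ for the diffusion started at $\mathbf A^\rho$.

**Lemma 2.** (The dynamics forgets $\beta$.) *For fixed $s,\rho,t$,*
$$\sup_{A\in\mathcal O^1}|e_n^1(t,A)-e_n^2(t,A)|\to0.$$
*If $\rho=0$, then $e_n^2(t,A)$ does not depend on $A$ and converges.*

The proof is in Appendix A.

The space $\mathcal O^2$ is a product of flag manifolds, of complex dimension $\nu\le3n^2/2$. The metric (2) is Kähler, and its form $\omega$ is $n$ times the Kirillov–Kostant form. The action on each factor extends holomorphically to $GL_n(\mathbb C)$. For Hermitian $B$, the action of $e^{itB}$ on the $j$-th factor has Hamiltonian $\pm n\operatorname{Tr}(BA_j)$, with a fixed sign.

We normalize $dd^c$ so that the trace of $dd^cu$ with respect to $\omega$ is $\Delta u$. Recall that $\varphi$ is *$\lambda\omega$-plurisubharmonic* if it is upper semicontinuous and $\lambda\omega+dd^c\varphi\ge0$.

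**Lemma 3.** (Averages are close to maxima.) *Let $\beta=2$ and $\lambda\in[1/2,2]$, and let $\varphi$ be continuous and $\lambda\omega$-plurisubharmonic. For every $A\in\mathcal O^2$,*
$$\mathbb E\,\varphi(\mathbf A^\rho)\ge\max\varphi-C_\rho n^2,$$
*where $C_\rho$ depends only on $\rho$ and $\{c_a\}$.*

The proof is in Appendix B. We also need the following theorem [22, Theorem 1.1 and (1.1)], which extends [4].

> *Let $u$ be smooth on a compact Kähler manifold $(\mathcal O,\omega)$ of dimension $\nu$. The largest $\omega$-plurisubharmonic function $\varphi\le u$ is of class $C^{1,1}$, and $(\omega+dd^c\varphi)^\nu=1_{\{\varphi=u\}}(\omega+dd^cu)^\nu$.*

**Lemma 4.** (The dynamics determines the free energy.) *Let $\varepsilon>0$, $A\in\mathcal O^2$, and*
$$\bar e_n(A)=\varepsilon\int_0^\infty e^{-\varepsilon t}e_n^2(t,A)\,dt .$$
*For $|b|\le s/2$,*
$$F_n^2(s+b)-F_n^2(s)\le-b\,\bar e_n(A)+Cb^2+C_\rho\varepsilon. \tag{3}$$
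*The constant $C$ is independent of $n,A,\rho,\varepsilon$, and is uniform for $s$ in compact subsets of $(0,\infty)$.*

*Proof.* We solve a linear equation and estimate a volume on a contact set, as in Cabré's proof of the isoperimetric inequality [5].

Let $\lambda=(1+b/s)^{1/2}$. Call a function invariant if simultaneous conjugation preserves it. For smooth invariant $\psi$, put
$$\omega_\psi=\lambda\omega+dd^c\psi,\qquad M_\psi=\lambda M+\langle\nabla\psi,\nabla M\rangle .$$
With respect to $\omega_\psi$, the simultaneous action of $e^{itB}$ has Hamiltonian $\pm n\operatorname{Tr}(BM_\psi)$. By Stokes' theorem, $\int(\operatorname{Tr}BM_\psi)^k\,\omega_\psi^\nu$ does not depend on $\psi$; this is the invariance of the Duistermaat–Heckman measure. Powers of linear forms span all polynomials. Polynomial approximation therefore gives
$$\int e^{-\frac{sn}2\operatorname{Tr}M_\psi^2}\,\omega_\psi^\nu=\lambda^\nu\int e^{-(s+b)H}\,\omega^\nu. \tag{4}$$
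Smoothing by the heat flow extends (4) to invariant $\psi\in C^{1,1}$.

Let $h=(\lambda-1)(\nu-2sH)$, and let $u$ be the smooth invariant solution of
$$\varepsilon u-\mathcal L^2u=h .$$
Here $\mathcal L^2$ is the generator for $\beta=2$. Let $\varphi$ be the largest $\lambda\omega$-plurisubharmonic function below $u$. It is invariant.

Almost everywhere on $\{\varphi=u\}$ we have $M_\varphi=M_u$ and $\omega_\varphi=\omega_u\ge0$. The inequality $x\le e^{x-1}$, applied to the eigenvalues of $\omega_u$, and the convexity of the square give there
$$\omega_u^\nu\le e^{(\lambda-1)\nu+\Delta u}\,\omega^\nu,\qquad \tfrac n2\operatorname{Tr}M_u^2\ge H+2(\lambda-1)H+\langle\nabla u,\nabla H\rangle .$$
On this set $h+\mathcal L^2u=\varepsilon u=\varepsilon\varphi$. By the quoted theorem, the integrand on the left of (4), for $\psi=\varphi$, is thus at most $e^{\varepsilon\max\varphi}e^{-sH}\omega^\nu$. Lemma 3 and $\varphi\le u$ yield
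$$\nu\log\lambda+n^2\big(F_n^2(s+b)-F_n^2(s)\big)\le\varepsilon\,\mathbb E\,u(\mathbf A^\rho)+C_\rho\varepsilon n^2 .$$
The resolvent formula for the diffusion gives
$$\varepsilon\,\mathbb E\,u(\mathbf A^\rho)=(\lambda-1)\big(\nu-2sn^2\bar e_n(A)\big).$$
Finally, $\lambda-1-\log\lambda=O(b^2)$ and $2s(\lambda-1)=b+O(b^2)$. □

*Proof of Proposition 1.* Let $s>0$, and first take $\rho=0$. Since $F_n^2$ is convex, (3) with $b=\pm\sqrt\varepsilon$ gives
$$|(F_n^2)'(s)+\bar e_n|\le C\sqrt\varepsilon \tag{5}$$
for small $\varepsilon$. By Lemma 2, $\bar e_n$ converges for each $\varepsilon$. Hence $(F_n^2)'(s)$ converges. These derivatives are uniformly bounded and $F_n^2(0)=0$, so $F_n^2(s)$ converges.

Now draw $A$ from the real Gibbs measure $\pi$. Let $\pi_t$ be the law of the real diffusion started at $\mathbf A^\rho$. Relative entropy is convex and decreases along the diffusion, and conjugations preserve $dA$. Therefore
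$$\operatorname{Ent}(\pi_t\,|\,\pi)\le\tfrac s2\,\mathbb E|H(\mathbf A^\rho)-H(A)|\le Cn^2\,\mathbb E\|Q(\mathbf U)-1\|_2 .$$
Moreover $\mathbb E\|Q(\mathbf U)-1\|_2^2\to2(1-\rho)$, because $\mathbb E\,\tau(\mathbf U^k)\to0$ for $k\ge1$. The entropy inequality, applied to $-bH/2$, gives uniformly in $t$
$$-b\int e_n^1(t,A)\,d\pi\le F_n^1(s+b)-F_n^1(s)+C\sqrt{1-\rho}+o(1).$$

Integrate (3) against $\pi$ and use Lemma 2. Let $n\to\infty$, then $\varepsilon\to0$, and then $\rho\to1$. For $\delta_n=F_n^2-F_n^1$ we obtain
$$\limsup_n\,[\delta_n(s+b)-\delta_n(s)]\le Cb^2 .$$
Summing over fine partitions, in both directions, shows that $\delta_n(s)-\delta_n(s_0)\to0$ for all $s,s_0>0$. Since $|\delta_n(s_0)|\le Cs_0$, we conclude that $\delta_n(s)\to0$. □

### 2.3. Sums

**Proposition 2.** *If $X,Y$ are admissible and $\Phi$ is continuous, then $\mathcal F^\beta(\Phi,X+\mathbf UY\mathbf U^*)$ has a common limit.*

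*Proof.* The spectral measures lie in a compact set, so we may take $\Phi$ bounded and Lipschitz. Let $\mathbf B=\mathbf U_1X\mathbf U_1^*+\mathbf U_2Y\mathbf U_2^*$. By Lemma 1, it suffices to treat $\mathbf B+\sqrt\eta\,\mathbf W_n$ for fixed $\eta>0$.

With respect to the law of $\sqrt\eta\,\mathbf W_n$, this matrix has density $e^{\kappa_nG_n}$, where
$$G_n(\mu(S))=\kappa_n^{-1}\log\mathbb E\exp\Big\{\frac{\kappa_n}{\eta}\big(\tau(S\mathbf B)-\tfrac12\tau(\mathbf B^2)\big)\Big\}.$$
The $G_n$ are uniformly Lipschitz for the Wasserstein distance $W_1$, and $|G_n(\mu(S))|\le C(1+\|S\|_2)$.

For admissible $S$, the quantity $G_n(\mu(S))-\tau(S^2)/2\eta$ equals $F_n^\beta(1/\eta)$ for the triple $X,Y,-S$. By Proposition 1 and truncation, $G_n(\mu_n)$ has a common limit $G(\mu)$ whenever $\mu_n\to\mu$ in $W_1$.

Sets of measures with bounded second moment are $W_1$-compact, and $\|\mathbf W_n\|_2$ has Gaussian tails at speed $\kappa_n$. Hence the LDP of [3] holds in $W_1$, and $G_n$ may be replaced by $G$ in the exponential integral. Varadhan's lemma for $\Phi+G$ finishes the proof. □

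### 2.4. From products to sums

For nonzero reals $x,x'$, put $\delta=\log|x/x'|$ and
$$k(x,x')=\begin{cases}\log\dfrac{\sinh(\delta/2)}{\delta/2},&xx'>0,\\[2mm] \log\cosh(\delta/2),&xx'<0,\end{cases}\qquad \mathcal E(\mu)=\tfrac12\iint k\,d\mu\,d\mu .$$

**Proposition 3.** (Linearization.) *Let $X$ and $\Sigma>0$ be real diagonal matrices with $\|X^{\pm1}\|,\|\Sigma^{\pm1}\|\le K$. Put*
$$J=\operatorname{sgn}X,\qquad \mathbf\Gamma=\mathbf U(\log\Sigma)\mathbf U^*,\qquad \mathbf\Gamma^\circ=\tfrac12(\mathbf\Gamma+J\mathbf\Gamma J).$$
*For Lipschitz $\Phi$,*
$$\mathcal F^\beta(\Phi,\Sigma^{1/2}\mathbf U^*X\mathbf U\Sigma^{1/2})=\mathcal F^\beta\big(\Phi+\mathcal E,\,Je^{\log|X|+\mathbf\Gamma^\circ}\big)-\mathcal E(\mu(X))-\mathcal E(\mu(\Sigma))+O_{K,\Phi}\Big(\frac{\log n}n\Big).$$

For $\beta=2$ and $X>0$ this follows from Klyachko's identity [18]. We use the deformation idea of Kashiwara and Vergne [16], with an explicit vector field.

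Let $Y>0$ and $\tilde X=\pm iX$. For $a,b\ge0$, put $R=(1+a\tilde X+bY)^{-1}$. The Hermitian part of $R^{-1}$ is $1+bY$, and $X$ is invertible. Hence $\|R\|\le C/(1+a+b)$, where $C$ depends only on $\|X^{\pm1}\|$ and $\|Y^{\pm1}\|$. Define
$$B_\pm=\iint_{a,b>0}R\tilde XRYR\,da\,db,\qquad \Omega(X,Y)=\tfrac12(B_++B_--1).$$
The expression $R\tilde XRYR+RYR\tilde XR$ equals $\partial_a\partial_bR$, so its integral is $1$. Thus $B_+^*=1-B_-$, and $\Omega$ is skew-adjoint. It is real when $Y$ is real.

**Lemma 5.** (Motion of eigenvalues.) *If $Xv=zYv$ and $v^*Yv=1$, then*
$$v^*[\Omega,Y]v=v^*Y(\log|X|-\log Y)v-\log|z| .$$

*Proof.* Put $\tilde z=\pm iz$ and $w=a\tilde z+b$. Then $Rv=v-wRYv$ and $v^*R=v^*-wv^*YR$. Substituting for the outermost resolvents gives
$$v^*[R\tilde XRYR,Y]v=\tilde z\,v^*YRYRYv-v^*YR\tilde XRYv=(\partial_a-\tilde z\partial_b)\,v^*YRYv .$$
Integrate over the triangle $a+b\le T$. The two axes contribute
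$$v^*Y\big(\log(1+T\tilde X)-\log(1+TY)\big)v .$$
As $T\to\infty$, the contribution of the hypotenuse tends to
$$(1-\tilde z)\int_0^1\frac{ds}{s\tilde z+1-s}=-\log\tilde z .$$
Let $T\to\infty$ and average over the two signs. □

For a list $x$ of nonzero reals, define
$$\mathcal S(x)=\frac14\sum_{i,j}\frac{x_i+x_j}{x_i-x_j}\log\Big|\frac{x_i}{x_j}\Big| ,$$
where a summand with $x_i=x_j$ equals $2$.

**Lemma 6.** (Divergence.) *Let $Y=UY_0U^*$, and let $x,y,z$ be the spectra of $X$, $Y$ and $Y^{-1}X$. The vector field $U\mapsto\Omega(X,Y)U$ on $\mathbb K_n^\beta$ has Haar divergence*
$$\tfrac\beta2\big(\tfrac{n^2}2+\mathcal S(z)-\mathcal S(x)-\mathcal S(y)\big)+O(n).$$
*The implied constant depends only on $\|X^{\pm1}\|$ and $\|Y^{\pm1}\|$.*

*Proof.* The divergence is the trace of the linear map that sends a skew-adjoint $e$ to the derivative of $\Omega$ in the direction $\dot Y=[e,Y]$. A term $PeP'$ of this map contributes $\operatorname{Tr}P\operatorname{Tr}P'$ for $\beta=2$. For $\beta=1$ it contributes $\frac12(\operatorname{Tr}P\operatorname{Tr}P'-\operatorname{Tr}PP'^{T})$. By the bound on $R$, the transposed terms integrate to $O(n)$. It remains to integrate the products of traces.

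We have $\dot R=b(RYeR-ReYR)$. In $R\tilde XRYR$, the contributions of the first and last $R$ cancel by cyclicity. The middle $R$ and the factor $Y$ contribute
$$b\operatorname{Tr}(R\tilde XRY)\operatorname{Tr}(RYR)-b\operatorname{Tr}(R\tilde XR)\operatorname{Tr}(RYRY)+\operatorname{Tr}(R\tilde XR)\operatorname{Tr}(RY)-\operatorname{Tr}(R\tilde XRY)\operatorname{Tr}R .$$
Put $p=a\operatorname{Tr}(R\tilde X)$ and $q=b\operatorname{Tr}(RY)$. Then $\operatorname{Tr}R=n-p-q$, and $\partial_bp/a=\partial_aq/b=-\operatorname{Tr}(R\tilde XRY)$. The preceding expression becomes
$$\partial_ap\,\partial_bq-\partial_bp\,\partial_aq+\partial_b\frac{p(n-p)}{2a}+\partial_a\frac{q(n-q)}{2b}.$$

Integrate over $a+b\le T$ and let $T\to\infty$. On the hypotenuse, with $a=Ts$,
$$p\to\sum_i\frac{s\tilde z_i}{s\tilde z_i+1-s},\qquad p+q\to n .$$
The first two terms give $\oint p\,dq\to\int_0^n(n-q)\,dq=n^2/2$.

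In the last two terms, the axis $b=0$ contributes
$$-\frac12\sum_{i,j}\int_0^\infty\frac{\tilde x_i\,da}{(1+a\tilde x_i)(1+a\tilde x_j)} .$$
Its average over the two signs is $-\mathcal S(x)$. In the same way, the axis $a=0$ gives $-\mathcal S(y)$. The hypotenuse gives $\int_0^1\frac{p(n-p)}{2s(1-s)}ds$. The substitution $a'=s/(1-s)$ shows that its average is $\mathcal S(z)$. □

*Proof of Proposition 3.* Write $x^{[t]}=\operatorname{sgn}(x)|x|^t$, and use the same notation for matrices and image measures. For $0<t\le1$, let $X_t=X^{[t]}$ and $Y_t=U\Sigma^{-t}U^*$. Let $\mu_t(U)$ be the empirical measure of the numbers $z^{[1/t]}$, where $z$ runs over the spectrum of $Y_t^{-1}X_t$. These measures are supported in $\{K^{-2}\le|x|\le K^2\}$. The measure $\mu_1(\mathbf U)$ is the one on the left side of the proposition.

Consider the flow $t\dot U=\Omega(X_t,Y_t)U$. Along it,
$$t\dot X_t=X_t\log|X_t|,\qquad t\dot Y_t=Y_t\log Y_t+[\Omega,Y_t].$$
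By Lemma 5, every normalized eigenvector satisfies $t\,v^*(\dot X_t-z\dot Y_t)v=z\log|z|$. This includes eigenvectors of multiple eigenvalues. First-order perturbation theory therefore shows that $\mu_t(U(t))$ is a constant measure $\mu$.

Direct differentiation gives
$$\mathcal S(x^{[t]})=n^2\,t\,\partial_t\,\mathcal E(\mu(X)^{[t]})+\tfrac12\#\{(i,j):x_ix_j>0\},$$
and likewise for $y$ and $z$. The count is $n^2$ for $y$. It is the same for $x$ and $z$, by Sylvester's law of inertia. Put
$$\mathcal D_t=\mathcal E(\mu^{[t]})-\mathcal E(\mu(X)^{[t]})-\mathcal E(\mu(\Sigma)^{[t]}),$$
and note that $\mathcal E$ is invariant under $x\mapsto1/x$. By Lemma 6, the divergence is $\kappa_nt\,\partial_t\mathcal D_t+O(n)$. The flow from time $t$ to time $1$ thus has Jacobian
$$\exp\{\kappa_n(\mathcal D_1-\mathcal D_t)+O(n|\log t|)\},\qquad \mathcal D_t=O(t^2).$$

In operator norm,
$$Y_t^{-1/2}X_tY_t^{-1/2}=J\big(1+t(\log|X|+\Gamma^\circ)\big)+O(t^2).$$
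By Weyl's inequality, $\mu_t(U)$ is within $O(t)$ of $\mu(Je^{\log|X|+\Gamma^\circ})$. Change variables by the flow, with $t=1/n$. □

### 2.5. Completion of the proof

**Proposition 4.** (Products.) *Let $X_n$ and $\Sigma_n\ge0$ be real diagonal matrices whose spectral measures converge weakly to probability measures $\xi$ and $\theta$. For bounded Lipschitz $\Phi$, the quantity $\mathcal F^\beta(\Phi,\Sigma_n^{1/2}\mathbf U^*X_n\mathbf U\Sigma_n^{1/2})$ has a common limit $\mathcal G(\Phi;\xi,\theta)$.*

*Proof.* Truncating the large entries changes the product by a matrix of small relative rank. Moving the small entries away from zero then changes it by a matrix of small norm. By (1), we may assume the hypotheses of Proposition 3.

For large $T$, conjugation by $\exp\{J(\Gamma-\Gamma^\circ)/2T\}$ carries $TJ+\log|X|+\Gamma$ to
$$TJ+\log|X|+\Gamma^\circ+O(1/T).$$
Hence $\mu(Je^{\log|X|+\Gamma^\circ})$ is within $O(1/T)$ of the image of $\mu(TJ+\log|X|+\Gamma)$ under the map $x\mapsto\operatorname{sgn}(x)e^{x-T\operatorname{sgn}x}$. This map is continuous on two intervals that contain the spectrum. Apply Proposition 2 and let $T\to\infty$. □

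*Proof of Theorem 1.* We have $\mathbf A_n=\Sigma_n^{1/2}\mathbf W_n\Sigma_n^{1/2}$. Condition on the spectrum of $\mathbf W_n$. Proposition 4, the observation in Section 2.1, the LDP of [3] and Varadhan's lemma give
$$\mathcal F^\beta(\Phi,\mathbf A_n)\to\sup_\xi\{\mathcal G(\Phi;\xi,\theta)-I_0(\xi)\}$$
for every bounded Lipschitz $\Phi$.

Removing the rows and columns with $\sigma_i>S$ shows that
$$\mu(\mathbf A_n)(|x|>R)\le2\mu(\Sigma_n)((S,\infty))+S^2\|\mathbf W_n\|_2^2/R^2 .$$
So the spectral measures are exponentially tight. Bryc's theorem, in the form [7, Theorem 4.4.10], gives the LDP with the good rate function
$$I_\theta(\mu)=\sup_\Phi\Big\{\Phi(\mu)-\sup_\xi\big[\mathcal G(\Phi;\xi,\theta)-I_0(\xi)\big]\Big\}.$$

If $\theta$ has compact support, we may compute $I_\theta$ with bounded $\sigma_i$. Then $\mu(\mathbf A_n)\to\theta\boxtimes\mu_{sc}$ by asymptotic freeness. Lipschitz linear statistics concentrate at speed $n^2$, so $I_\theta$ is positive at every other measure. □

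## 3. Patterns of finite rank

### 3.1. Encoding systems of projections

Fix $k,r\ge2$. In this section, $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\kappa=\beta N^2/2$.

Let $\mathcal X$ be the space of self-adjoint matrices with $N\times N$ blocks $X_{pq}$, indexed by $p,q\in[k]\times[r]$, such that $X_{pq}=0$ when $p$ and $q$ have the same first coordinate. Given symmetric costs $c_{pq}\ge1$ for the remaining pairs, put
$$\mathcal C(X)=\sum_{p,q}c_{pq}\operatorname{tr}(X_{pq}^*X_{pq}).$$

A *frame* is a matrix $Y=(U_x^*U_y)_{x,y\in[k]}-1\in\mathcal X$, where $U_x\in\mathbb K_{rN}^\beta$. Its eigenvalues are $-1$ and $k-1$. Let $E_a$ be the projection on the $a$-th group of $N$ coordinates, and put $P_{(x,a)}=U_xE_aU_x^*$. For each $x$, these form an arbitrary decomposition of the identity into $r$ projections of rank $N$. Moreover
$$\mathcal C(Y)=\sum c_{pq}\operatorname{tr}(P_pP_q).$$
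Adding a constant to all costs changes this expression by a constant.

Let $c_*$ be the infimum of $\mathcal C$ over frames of all sizes. It is the same over $\mathbb R$ and $\mathbb C$, since a complex frame gives a real one of twice the size. By taking direct sums, it is approached at every large $N$.

Fix a bounded Lipschitz function $V$ that vanishes on $\{-1,k-1\}$ and satisfies
$$V(x)\ge\min\{\operatorname{dist}(x,\{-1,k-1\})^2,1\}.$$
The constants $C$ in this subsection can be computed from $k$, $r$, and bounds on the costs and on the Lipschitz constant of $V$.

**Lemma 7.** (Rounding.) *If $X\in\mathcal X$ and $\operatorname{tr}V(X)\le\delta^3\le1$, there is a frame $Y$ over the same field such that*
$$\mathcal C(X)\ge\mathcal C(Y)-C\delta,\qquad \|e^{itX}-e^{itY}\|_2\le C(1+|t|)\sqrt\delta\quad(t\in\mathbb R).$$

*Proof.* Write $A\equiv B$ if $A-B$ is the sum of a matrix of rank at most $C\delta N$ and a matrix of norm at most $C\delta$.

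At most $\delta N$ eigenvalues of $X$ lie at distance $\delta$ or more from $\{-1,k-1\}$. Thus $X+1\equiv k\Pi$ for a spectral projection $\Pi$ of $X$. The $k$ diagonal blocks of order $rN$ satisfy $k\Pi_{xx}\equiv1$. Taking traces gives $\operatorname{rank}\Pi=rN+O(\delta N)$.

Adjust $\Pi$ to a projection $\Pi'\equiv\Pi$ of rank $rN$, and write $k\Pi'=(T_x^*T_y)$ with square matrices $T_x$. Then $T_x^*T_x\equiv1$, so $T_x\equiv U_x$, where $U_x$ is a polar factor. The resulting frame satisfies $Y\equiv X$.

For the first inequality, restrict each block to the kernel of its low-rank error. For the second, compare both $X$ and $Y$ with $k\Pi-1$. This matrix commutes with $X$, and it is within $C\sqrt\delta$ of $Y$ in $\|\cdot\|_2$. □

Taking $\delta=(c_*/t)^{1/3}$, we obtain for $t\ge C$ and all $X\in\mathcal X$
$$t\operatorname{tr}V(X)+\mathcal C(X)\ge c_*-Ct^{-1/3}. \tag{6}$$

For $T\ge1$, let $\mathbf X\in\mathcal X$ have density proportional to $e^{-\kappa T\mathcal C}$. It satisfies Assumptions 1 and 3. For both $\beta$, its nonzero block values are $kr/(2Tc_{pq})$. For a frame $Y$, $0<\eta\le1$ and large $N$,
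$$\mathbb E\,e^{\kappa(T-1)\mathcal C(\mathbf X)}\le e^{C\kappa\log T},\qquad \mathbb P(\|\mathbf X-Y\|\le\eta)\ge e^{-\kappa(T\mathcal C(Y)+C\log(2/\eta))}. \tag{7}$$
The first bound is a Gaussian integral. For the second, translating a symmetric set by $Y$ costs at most a factor $e^{-\kappa T\mathcal C(Y)}$. Shrinking the ball $\{\|X\|\le C\}$, which has probability at least $1/2$, costs at most a factor $(\eta/C)^{\dim\mathcal X}$.

### 3.2. Proof of Theorem 3

We use the main theorem of [15] in its synchronous form; compare its use in [9].

> *From a Turing machine one can compute a question set $[k]$, a finite answer set $\mathcal A$, a rational distribution $\pi$ on $[k]^2$ and a predicate $w\in\{0,1\}$ with the following property. Let $\mathrm{val}$ be the supremum of*
> $$\sum_{x,y,\alpha,\alpha'}\pi(x,y)\,w(x,y,\alpha,\alpha')\,\tau(P^x_\alpha P^y_{\alpha'})$$
> *over all dimensions and all projective measurements $(P^x_\alpha)_{\alpha\in\mathcal A}$. Then $\mathrm{val}=1$ if the machine halts, and $\mathrm{val}\le1/2$ otherwise.*

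Take $V=\min\{\operatorname{dist}(\cdot,\{-1,k-1\}),1\}$. Apply (6) with $t=T$, and (7) with $\eta=T^{-2}$. For $T\geq C$ and all large $N$,
$$\big|\kappa^{-1}\log\mathbb E\,e^{-\kappa T^2\operatorname{tr}V(\mathbf X)}+Tc_*\big|\le CT^{2/3}.$$
Up to explicit additive and multiplicative constants, the logarithm is $\mathcal F^\beta(\Phi_f,\mathbf X)$ with $f=T^2(1-V)/kr$. By Lemma 1, the zero variances can be made positive with a computable, arbitrarily small error. An algorithm as in Theorem 3 would therefore compute $c_*$, for rational costs, to any accuracy.

Given labelings $g_x:[r]\to\mathcal A$, every frame defines measurements
$$P^x_\alpha=\sum_{a:\,g_x(a)=\alpha}P_{(x,a)}.$$
Let $\mathrm{val}_g$ be the supremum of their values. The terms with $x=y$ are determined by $g$. Hence $\mathrm{val}_g$ is an explicit affine function of $c_*$, for the costs obtained by symmetrizing $2-\pi(x,y)w(x,y,g_x(a),g_y(b))$.

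Conversely, take any measurements and tensor them with the identity of order $r$. For each $x$, order an eigenbasis by answer and cut it into $r$ equal groups. At most $|\m$$\mathcal A|$ groups contain two different answers. Consequently
$$0\le\mathrm{val}-\max_g\mathrm{val}_g\le2|\mathcal A|/r .$$
With $r=20|\mathcal A|$, running the algorithm on the finitely many labelings would decide the halting problem. □

### 3.3. Proof of Theorem 2

We construct costs with two complex conjugate minimizers, and couple many copies of the resulting matrix. Complex matrices can select one minimizer in each copy, whereas real matrices must mix the two equally. Spontaneous breaking of charge conjugation plays a similar role in gauge theory [23]. The rigidity of the Pauli matrices up to complex conjugation is familiar from self-testing [19].

*Step 1: two minimizers.* Take $r=2$ and $k=6$, with indices $1,2,3,12,13,23$. For a frame, put $S_x=P_{(x,1)}-P_{(x,2)}$. Choose the costs so that on frames
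$$\mathcal C(Y)=c_*+\sum_{i<j}\operatorname{tr}\big(\sqrt2S_{ij}-S_i-S_j\big)^2. \tag{8}$$
This is possible because the sum is affine in the numbers $\operatorname{tr}(P_pP_q)$. The sum vanishes for a frame $y$ with $N=1$ in which $S_1,S_2,S_3$ are the Pauli matrices. It also vanishes for $\bar y$.

For a frame, let $Z=(Y+1)/3-1$, so that $Z^2=1$. For $\mathbf p=(p_1,\dots,p_j)$, put
$$w_{\mathbf p}(Y)=\operatorname{tr}(Z_{p_1p_2}Z_{p_2p_3}\cdots Z_{p_jp_1}).$$
This is the trace of a fixed real polynomial in the $S_x$.

Consider real frames with $\mathcal C(Y)\to c_*$. By (8), $S_{ij}-(S_i+S_j)/\sqrt2\to0$ in $\|\cdot\|_2$. Squaring shows that $S_1,S_2,S_3$ asymptotically anticommute. So every word reduces to a real combination of $1$, $S_i$, $S_iS_j$ and $S_1S_2S_3$.

The first three kinds of word have limiting traces $2,0,0$, as for $y$. The last has limiting trace zero, because transposition asymptotically changes its sign. For $y$, its trace is $2i$. Therefore
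$$w_{\mathbf p}(Y)\to\operatorname{Re}w_{\mathbf p}(y). \tag{9}$$

*Step 2: an interaction.* Choose a smooth $V$ that equals $\operatorname{dist}(\cdot,\{-1,5\})^2$ where this distance is at most one. Let it be at least one elsewhere, and constant outside a compact set.

For $X,X'\in\mathcal X$, consider the operator on matrices which, in eigenbases of $X$ on the left and $X'$ on the right, multiplies the $(i,j)$ entry by
$$\frac{V'(\lambda_i)-V'(\lambda_j')}{\lambda_i-\lambda_j'}=\int_0^1V''\big(s\lambda_i+(1-s)\lambda_j'\big)\,ds. \tag{10}$$
Let $\mathcal K(X,X')$ be its compression to the $12N^2$-dimensional space of block-diagonal matrices $\operatorname{diag}(g_p)$. Its norm is at most $\|V''\|_\infty$. For a large constant $\gamma$, define the uniformly bounded function
$$\mathcal B(X,X')=-N^{-2}\log\det\big(1+\mathcal K(X,X')/\gamma\big).$$

For frames, $\mathcal K=1+\mathcal T$, where $(\mathcal Tg)_p=\sum_qZ_{pq}g_qZ'_{qp}$ and $\|\mathcal T\|\le1$. Expanding the logarithm gives
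$$\mathcal B(Y,Y')=-12\log(1+1/\gamma)+\sum_{j\ge1}\frac{(-1)^j}{j(\gamma+1)^j}\sum_{|\mathbf p|=j}w_{\mathbf p}(Y)\overline{w_{\mathbf p}(Y')}. \tag{11}$$
Each inner sum is $N^{-2}\operatorname{Tr}\mathcal T^j$, so it is bounded by $12$.

Put $b_+=\mathcal B(y,y)$ and $b_-=\mathcal B(y,\bar y)$. Their terms with $j\le2$ agree. Their inner sums for $j=3$ differ by $2\sum(\operatorname{Im}w_{\mathbf p}(y))^2$. This is positive, since for $y$
$$\operatorname{tr}\big(P_{(1,1)}P_{(2,1)}P_{(3,1)}\big)=(1+i)/4 .$$
Hence $b_+\ne b_-$ for large $\gamma$. Write $\bar b=(b_++b_-)/2$ and $\Delta_0=|b_+-b_-|/2>0$.

Insert the Fourier representation of $V''$ into (10). It shows that rounding both arguments as in Lemma 7 changes $\mathcal K$ by $O(N\sqrt\delta)$ in Frobenius norm. Thus $\mathcal B$ changes by $O(\sqrt\delta)$.

By (9) and (11), there is consequently an $\alpha>0$, independent of $N$, with the following property. Call a real $X\in\mathcal X$ *good* if $\operatorname{tr}V(X)\le\alpha$ and $\mathcal C(X)\le c_*+\alpha$. Then
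$$\mathcal B(X,X')\le\bar b+\Delta_0/2\qquad\text{for good }X,X'. \tag{12}$$

*Step 3: the pattern.* Let $D$ be a large integer and let $T=\lambda D$, where the constant $\lambda\geq1$ is chosen below. Let $\mathbf X_0$ be the direct sum of $2D$ independent copies $\mathbf X_u,\mathbf X_v'$ of $\mathbf X$, with $u,v\in[D]$.

Join copy $u$ to copy $v$ by an independent block-diagonal Gaussian matrix $\mathbf G_{uv}$, with density proportional to $\exp(-\kappa D^2\gamma\operatorname{tr}G_{uv}^*G_{uv})$. Let $\mathbf G$ be the self-adjoint matrix formed from these blocks and their adjoints. Then $\mathbf A_n=\mathbf X_0+\mathbf G$ has a block pattern with $m=24D$, which is the same for both $\beta$.

We claim that, uniformly in $X_0$ and in large $N$,
$$\kappa^{-1}\log\mathbb E_{\mathbf G}\,e^{-\kappa D^2\operatorname{tr}V(X_0+\mathbf G)}=-D^2\operatorname{tr}V(X_0)+\sum_{u,v}\mathcal B(X_u,X_v')+O(D^{3/2}). \tag{13}$$

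The linear Taylor term vanishes, so
$$\operatorname{Tr}V(X_0+G)=\operatorname{Tr}V(X_0)+\sum_{u,v}\langle G_{uv},\mathcal K(X_u,X'_v)G_{uv}\rangle+\mathcal R(G).$$
By Fourier inversion and Duhamel's formula, the second derivative of $\operatorname{Tr}V$ in directions $H_1,H_2$ is at most $C\|H_1\|_F\|H_2\|_F$. Its third derivative is at most $C\|H_1\|\,\|H_2\|_F\|H_3\|_F$.

Let $G_1$ be obtained by clipping the eigenvalues of $G$ at $\pm D^{-1/2}$, and let $\zeta(G)=\|G-G_1\|_F$. Expanding the Taylor remainder around $G_1$ gives
$$|\mathcal R(G)|\le C_V\big(D^{-1/2}\|G\|_F^2+\zeta(G)^2\big),$$
where $C_V$ depends only on $V$.

Absorb the first error into the quadratic form, with either sign. The Gaussian normalization then gives the right side of (13). For large $\gamma$, the covariance of the tilted Gaussian is at most that of $\mathbf G$ with $\gamma$ replaced by $\gamma/2$.

Under the latter law, $\|\mathbf G\|\to\sqrt{8/(\gamma D)}$ in probability as $N\to\infty$. By Anderson's inequality, $\zeta=0$ with tilted probability at least $1/2$. This proves the lower bound in (13).

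The function $\zeta$ is the distance to a convex set, so it is $1$-Lipschitz. Gaussian concentration bounds the tilted probability of $\{\zeta>t\}$ by $\exp(-\beta ND^2\gamma t^2/8)$. For $\gamma\ge8C_V$, the tilted expectation of $\exp(\beta ND^2C_V\zeta^2/2)$ is therefore at most $2$. This proves the upper bound.

*Step 4: comparison.* Let
$$\Psi^\beta=\kappa^{-1}\log\mathbb E\,e^{-\kappa D^2\operatorname{tr}V(\mathbf A_n)}.$$
For $\beta=2$, restrict each $\mathbf X_u$ to lie within $D^{-2}$ of $y\otimes1_N$. Restrict each $\mathbf X_v'$ to lie within $D^{-2}$ of $y\otimes1_N$ or of $\bar y\otimes1_N$, according to which of $b_\pm$ is larger. By (7) and (13), for large $N$,
$$\Psi^2\ge D^2(\bar b+\Delta_0-2\lambda c_*)-O(D^{3/2}).$$

For $\beta=1$, let $C_0$ be a bound for $|\mathcal B|$. By (12),
$$\sum_{u,v}\mathcal B(X_u,X_v')\le D^2(\bar b+\Delta_0/2)+2C_0D\,\#\{\text{copies that are not good}\}.$$
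Choose $\lambda\ge4C_0/\alpha$ and put $t=D^2/(T-1)$. For large $D$, a copy that is not good satisfies $t\operatorname{tr}V+\mathcal C\ge c_*+\alpha$. Together with (6), this shows that every copy satisfies
$$D^2\operatorname{tr}V(X)+(T-1)\mathcal C(X)\ge\lambda Dc_*+2C_0D\,1_{\{X\text{ not good}\}}-O(D^{2/3}).$$
Insert these two estimates into (13), and integrate using the first bound in (7). We get
$$\Psi^1\le D^2(\bar b+\Delta_0/2-2\lambda c_*)+O(D^{5/3}).$$

For a large fixed $D$, it follows that $\liminf_N\Psi^2>\limsup_N\Psi^1$. This is the required inequality for $f=D^2(V(\infty)-V)/m$. By Lemma 1, it persists when arbitrary, sufficiently small positive numbers are added to the block values. These patterns form an open set. □

## 4. Conclusions

For Gaussian entries and a rank-one pattern with a weak limit, the limit law of [21] is accompanied by a full large deviation principle. Real and complex matrices have the same rate at speed $\beta n^2/2$. For block patterns the two symmetry classes can disagree, and the exponential rates cannot be approximated by an algorithm.

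Our results do not decide whether a large deviation principle exists for every block pattern and fixed $\beta$. We also do not know the smallest rank at which Theorem 2 holds.

## Appendix A. Proof of Lemma 2

Let $w$ be a word of length $\ell$ in the projections $P_{j,a}$, so that $|\tau(w)|\le1$. In the metric (2), the drift is generated by
$$\xi_j=s\sum_{a,b}\operatorname{sgn}(c_a-c_b)P_{j,a}MP_{j,b}.$$

The Laplacian is a sum of second derivatives along conjugations of $A_j$ by $e^{te}$, with weights $1/(n|c_a-c_b|)$. Here $e$ runs over a Frobenius-orthonormal basis of the skew-adjoint matrices supported on the blocks $(a,b)$ and $(b,a)$. For words $u,v$,
$$\frac2{\beta n}\sum_e\tau(euev)=-\tau(P_{j,a}u)\tau(P_{j,b}v)-\tau(P_{j,b}u)\tau(P_{j,a}v)+O(1/n).$$

Consequently $\mathcal L^\beta\tau(w)=\mathcal Q_w+O_w(1/n)$, where $\mathcal Q_w$ is a polynomial in moments that depends on neither $n$ nor $\beta$. Its terms have bounded coefficients. There are $O(\ell)$ single moments of length at most $\ell+3$. For each $0\le i\le\ell$, there are $O(\ell)$ products of two moments of lengths $i+1$ and $\ell-i+1$.

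Also $|\nabla\tau(w)|^2=O_w(n^{-2})$, so the martingale terms vanish. The moment processes are therefore tight. Every limit is bounded by one and solves the hierarchy
$$\partial_t\tau_t(w)=\mathcal Q_w(\tau_t).$$

We prove uniqueness by Ovsyannikov's argument. Take two such solutions with the same initial data. Let $\delta_\ell(t)$ be their largest difference on words of length at most $\ell$. Then
$$\delta_\ell(t)\le C\ell\int_0^t\sum_{i\le\ell+3}\delta_i(t')\,dt' .$$
For $N_R=\sup_\ell R^{-\ell}\delta_\ell$ and $2\le R'<R\le3$, this implies
$$N_R(t)\le\frac C{R-R'}\int_0^tN_{R'}(t')\,dt' .$$
Iterating with $k$ equal steps gives $N_3(t)\le2(Ckt)^k/k!$. This tends to zero for $t<1/(eC)$. Restarting gives uniqueness for all times.

If the first assertion of the lemma failed, it would fail along a subsequence of real triples whose moments converge. Independent Haar orthogonal matrices, like Haar unitary ones, are asymptotically $*$-free from such triples and from each other, with Haar unitary limits [6]. The map $Q$ is a norm-convergent power series. So the moments of $\mathbf A^\rho$ have the same limits in probability for both $\beta$. Uniqueness gives a contradiction, since $H/n^2$ is a combination of moments.

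For $\rho=0$, the initial moments converge along the whole sequence. This proves the second assertion. □

## Appendix B. Proof of Lemma 3

*One circle.* Let $P$ be a rank-one projection. Let $\zeta\in\mathbb C^*$ act on one factor of a point of $\mathcal O^2$ through $1+(\zeta-1)P$, and let $g(\zeta)$ be the resulting value of $\varphi$.

The pullback of $\lambda\omega$ is rotation invariant, so it equals $dd^c\chi(\log|\zeta|)$. We may take $\chi'$ to be the Hamiltonian $\pm\lambda n\operatorname{Tr}(PA_j)$. Thus
$$|\chi'|\le L:=2n(1+\max|c_a|).$$
The function $g+\chi(\log|\zeta|)+L\log|\zeta|$ is subharmonic and bounded above near zero. At infinity it is at most $2L\log|\zeta|+O(1)$. Its Riesz representation gives, for $|\zeta|=1$,
$$g(\zeta)=c+\int\log\frac{|\zeta-a|}{1+|a|}\,d\varsigma(a),\qquad \varsigma\ge0,\quad\varsigma(\mathbb C)\le2L .$$
In particular $g(1)\le c$. The function $((1+|a|)/|\zeta-a|)^{1/2}$ has a circle average bounded uniformly in $a$. Jensen's inequality therefore gives
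$$\int_0^{2\pi}e^{-g(e^{i\vartheta})/4L}\,d\vartheta\le Ce^{-g(1)/4L}. \tag{14}$$

*The map $Q$.* Let $U_\vartheta=U_0(1+(e^{i\vartheta}-1)P)$. We have
$$Q(U_\vartheta)-Q(U_0)=(1-\rho^2)(1+\rho U_0)^{-1}(U_\vartheta-U_0)(1+\rho U_\vartheta)^{-1}.$$
The range of this difference lies in a fixed line. Hence
$$Q(U_\vartheta)=\big(1+(e^{i\psi(\vartheta)}-1)P'\big)Q(U_0)$$
for a fixed rank-one projection $P'$. The map $\psi$ is injective on the circle, and differentiation gives $|\psi'|\ge(1-\rho)/(1+\rho)$.

Let $f(U_1,U_2,U_3)$ denote the value of $\varphi(\mathbf A^\rho)$. By (14), in each variable and for every $U_0$ and $P$,
$$\frac1{2\pi}\int_0^{2\pi}e^{-f(U_\vartheta)/4L}\,d\vartheta\le C'_\rho\,e^{-f(U_0)/4L}. \tag{15}$$

*The whole group.* Start at a maximizer of $f$. Each Haar matrix can be written as the corresponding component of this maximizer times $T\operatorname{diag}(e^{i\vartheta_1},\dots,e^{i\vartheta_n})T^*$, with $T$ independent of the angles. By Weyl's formula and Hadamard's inequality, the density of the angles with respect to the uniform law is at most $n^n/n!\le e^n$.

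Applying (15) to the $3n$ angles in turn gives
$$\mathbb E\,e^{-f/4L}\le(eC'_\rho)^{3n}e^{-\max f/4L}.$$
By Jensen's inequality, $\mathbb Ef\ge\max f-12Ln\log(eC'_\rho)$. Since $Q$ is onto, $\max f=\max\varphi$. □
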